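# Counting the Beliefs in Vector Approximate Survey Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vector Approximate Survey Propagation (VASP) is a message passing algorithm for maximum a posteriori (MAP) estimation with discrete priors. Its messages, the surveys, are meant to be weighted sums of many beliefs. We ask whether those beliefs exist, and how many there are. We consider the linear model with a finite-alphabet postulated prior, a right-rotationally invariant matrix, and scalar-variance VASP at a nondegenerate fixed point of its state evolution. We prove that any weighting of configurations that reproduces the vector survey has entropy at most $N(\Sigma_{\rm 1RSB}-K_0)+o(N)$. Here $\Sigma_{\rm 1RSB}$ is the complexity predicted by one-step replica symmetry breaking, and $K_0>0$ is an explicit log-determinant. For i.i.d. Gaussian matrices and a BPSK postulated prior, both existence and nonexistence occur. When the measurement ratio is small and the Parisi parameter lies in a wide interval, there is a fixed point at which local minima of the MAP cost reproduce the survey and attain the bound. In the matched model at high signal-to-noise ratio, there is a fixed point with exponentially small error whose survey no weighting reproduces.

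## I. Introduction

Approximate Message Passing (AMP) [1] and Vector AMP (VAMP) [2] estimate a signal by passing one belief per variable, and their errors follow a scalar state evolution (SE). Under model mismatch, VAMP can become unstable, at the point where the replica method predicts symmetry breaking [3]. Survey-based algorithms [4], [5] respond by passing a probability distribution over beliefs. Chen, Zhang and Zhu developed the vector version, VASP [6], and later a $K$-step extension [7]. The fixed point equations of VASP's SE coincide with the one-step replica symmetry breaking (1RSB) equations of [3].

In [6], as in the cavity method [8], a survey is interpreted as a weighted sum of beliefs, one from each of many distant clusters. Monasson's prescription [9] predicts $\exp(N\Sigma_{\rm 1RSB})$ such clusters, and it has been applied to inference in [10]. However, the algorithm never constructs a cluster, and it follows its SE whether or not any exists. This leads to our question: *is the survey that VASP outputs a survey of anything?*

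The closest earlier work concerns spin glasses. For the Sherrington–Kirkpatrick (SK) model, the 1RSB complexity differs from the count of one-flip stable states [8]. It formally equals a supersymmetric count of Thouless–Anderson–Palmer (TAP) solutions [11], which was found to violate a stability criterion [12]. Metastable states of orthogonally invariant models were counted heuristically in [13]. Rigorous results include expected counts of local minima [14], [15], second-moment results for gapped states without external field [16], [17], and Legendre formulas for TAP states [18]. To our knowledge, none of these works determines whether the site-dependent surveys computed on a given inference instance are realized.

We study the model
$$\mathbf y=\mathbf H\mathbf x_0+\mathbf w,\qquad \mathbf H\in\mathbb R^{M\times N},\qquad M/N\to\alpha,$$
where $\mathbf w$ is white Gaussian noise of variance $v_{\sf T}$. The estimator postulates noise variance $v_{\sf F}>0$ and a prior $q$ with finite support $\mathcal X$, $|\mathcal X|\ge2$. Its MAP cost is
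$$\mathcal E(\mathbf x)=\tfrac12\mathbf x^{\sf T}\mathbf J\mathbf x-\mathbf b^{\sf T}\mathbf x-\sum_i\log q(x_i),\qquad \mathbf J=\frac{\mathbf H^{\sf T}\mathbf H}{v_{\sf F}},\quad \mathbf b=\frac{\mathbf H^{\sf T}\mathbf y}{v_{\sf F}}.$$
We use VASP with scalar variances, which are the quantities its SE tracks, and with Parisi parameter $L>0$. There are three contributions.

(i) For right-rotationally invariant matrices, at a nondegenerate fixed point, the entropy per site of the surveyed beliefs is at most $\Sigma=\Sigma_{\rm 1RSB}-K_0$, with $K_0>0$. The bound is the replica formula with the sign of one log-determinant reversed (Proposition 1).

(ii) For i.i.d. Gaussian matrices, an inequality between two variances that VASP reports certifies that the beliefs do not exist. It holds at a low-error fixed point of the matched BPSK model once the noise is small (Proposition 2).

(iii) For i.i.d. Gaussian matrices, BPSK, small $\alpha$ and $e^{-c_0/\alpha}\le v_{\sf F}/L\le\alpha^2$, there is a fixed point at which the beliefs exist, and their entropy per site is exactly $\Sigma$ (Proposition 3).

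We borrow the idea of taking moments conditionally on message passing iterates from [19]–[21], and that of upgrading a second-moment bound by concentration from [22].

Section II reformulates the fixed point equations. Section III proves the upper bound, Section IV treats Gaussian matrices, and Section V concludes. Bold letters denote vectors and matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The Gaussian density is $\mathsf N[\cdot|m,v]$, and $G$ is a standard Gaussian with distribution function $\Phi$. Shannon entropy is $\mathrm{Ent}$, and "w.h.p." means with probability tending to one. The relations $\lesssim,\gtrsim$ omit factors $e^{o(N)}$, where $N\to\infty$ first and a tolerance $\eta\to0$ afterwards.

## II. Reformulation of the VASP Fixed Point

### A. Revisit to VASP

We use natural parameters. In the notation of [6],
$$B=\frac{\mu_{\sf x}^-}{v_{\sf x}^-},\quad (A,A_0,D,D_0)=\Big(\frac1{v_{\sf x}^-},\frac1{v_{\sf x,0}^-},\frac1{v_{\sf x}^+},\frac1{v_{\sf x,0}^+}\Big),\quad(\chi,\chi_0,\Delta)=(\hat v_{\sf x},\hat v_{\sf x,0},\hat v_{\sf x,1}).$$
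A scalar MAP belief is a field $h$. Its decision $\hat x(h)$ attains
$$f(h)=\max_{x\in\mathcal X}\,[hx-\tfrac12A_0x^2+\log q(x)].$$
With $\sigma^2=(A_0-A)/L$, the reweighted survey is the density
$$\pi_B(h)=\mathsf N[h|B,\sigma^2]\,e^{Lf(h)}/Z(B).$$
Since $f$ is Lipschitz, $\pi_B(B+r)\le Ce^{-r^2/(4\sigma^2)}$ uniformly in $B$.

Let $m(B)$ and $\Delta(B)$ be the mean and variance of $x=\hat x(h)$ under $\pi_B$. Let $\chi_0(B)=\int\pi_B\,d\hat x>0$ and $\chi(B)=\chi_0(B)+L\Delta(B)$. Integration by parts gives
$$\bar h:=\mathbb E[h|B]=B+L\sigma^2m(B),\qquad \mathrm{Cov}(h,x|B)=\sigma^2\chi(B)=\sigma^2m'(B),$$
$$\mathrm{Var}(h|B)=\sigma^2+L\sigma^4\chi(B).\tag{1}$$

For a Gaussian likelihood, scalar-variance VASP reads
$$\boldsymbol\rho^t=\frac{m(\mathbf B^t)}{\chi}-\mathbf B^t,\qquad \mathbf B^{t+1}=\frac{(\mathbf J+D\mathbf I)^{-1}(\mathbf b+\boldsymbol\rho^t)}{\chi}-\boldsymbol\rho^t.\tag{2}$$
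The scalars may be frozen, or recomputed at each half step from the spectrum and the earlier iterates. The fixed point equations for the variances are
$$\chi=\mathbb E\chi(B),\qquad\chi_0=\mathbb E\chi_0(B),\qquad\Delta=\mathbb E\Delta(B),\tag{3}$$
$$\chi=\mathbb E\frac1{\lambda+D}=\frac1{A+D},\qquad \chi_0=\mathbb E\frac1{\lambda+D_0}=\frac1{A_0+D_0},\tag{4}$$
where $B$ and $\lambda$ have the limiting laws specified next.

**Assumption 1 (Fixed point).**

(a1) $\mathbf H=\bar{\mathbf H}\mathbf V^{\sf T}$, where $\boldsymbol\Lambda=\bar{\mathbf H}^{\sf T}\bar{\mathbf H}/v_{\sf F}$ is diagonal and $\mathbf V$ is Haar orthogonal, independent of $(\bar{\mathbf H},\mathbf x_0,\mathbf w,\mathbf B^0)$. The spectral law of $\mathbf J$ converges in probability to the law of $\lambda$. W.h.p. the spectrum lies in a fixed compact interval on which $\lambda+D$ and $\lambda+D_0$ are positive.

(a2) The empirical law of the output $\mathbf B$ converges in probability, in Wasserstein-2 distance, to the law of $B$. For each $\eta>0$ there is a $t$ with $\limsup_N\mathbb P(\|\mathbf B-\mathbf B^t\|>\eta\sqrt N)\le\eta$.

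(a3) Equations (3)–(4) hold, and $\sigma>0$.

Thus $\mathbf B$ may be an iterate or a limit of iterates. Put $\mathbf m=m(\mathbf B)$ and
$$\mathbf d=\mathbf b-(\mathbf J-A\mathbf I)\mathbf m-\mathbf B.$$
The defect $\mathbf d$ vanishes exactly at a fixed point of (2).

### B. Reformulation in Terms of Entropies

Define
$$S=-\mathbb E\log\pi_B(h)-\tfrac12\log(2\pi e\sigma^2),\quad K=\mathbb E\log[\chi(\lambda+D)],\quad K_0=\mathbb E\log[\chi_0(\lambda+D_0)].$$
Let $R(\chi)$ be the value of $A$ that (4) assigns to $\chi$. Differentiation gives $\int_0^\chi R=K+\chi A$. Equations (3)–(4) and $\mathbf d=\mathbf0$ are the stationarity conditions, in $(\mathbf m,\mathbf B,A_0,\sigma^2,q_1,\chi_0)$, of the 1RSB free entropy
$$\Psi=\frac LN\Big(\mathbf b^{\sf T}\mathbf m-\frac{\mathbf m^{\sf T}\mathbf J\mathbf m}2\Big)+\frac1N\sum_i[\log Z(B_i)-LB_im_i]+\frac L2[(A_0-L\sigma^2)q_1-\sigma^2\chi_0]-\frac12\int_{\chi_0}^{\chi}R,$$
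where $\chi=\chi_0+L(q_1-\|\mathbf m\|^2/N)$. At a stationary point $q_1=\mathbb Ex^2$, and (1) gives
$$S=\mathbb E[\log Z(B)-Lf(h)]+\tfrac12L\sigma^2(\chi_0+Lq_1).\tag{5}$$
Monasson's prediction is therefore
$$\Sigma_{\rm 1RSB}:=\Psi-L\,\partial_L\Psi=S-\tfrac12K+\tfrac12K_0 .$$
Our results concern
$$\boxed{\Sigma:=S-\tfrac12K-\tfrac12K_0=\Sigma_{\rm 1RSB}-K_0.}$$

To use (3)–(4), we whiten the survey. Put $\tau^2=\sigma^2-\sigma^4\chi\chi_0/\Delta$ and $a=A_0-\sigma^2\chi/\Delta$, and define
$$u=\frac{x-m(B)}{\sqrt\Delta},\qquad z=\frac1\tau\Big[\frac{\sigma^2\chi}{\sqrt\Delta}u-(h-\bar h)\Big],\qquad \boldsymbol\xi=(u,z)^{\sf T},\tag{6}$$
$$W(\lambda)=\frac{\sqrt\Delta}{\tau}(\lambda-a),\qquad g(\lambda)=\frac1{L\Delta}\Big[\frac1{\lambda+D}-\frac1{\lambda+D_0}\Big].$$
Let $s=-\mathbb E\log[\tau\pi_B(h)]$. This is the entropy of $(x,z)$ given $B$, relative to counting measure times Lebesgue measure.

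**Lemma 1.** *We have $\tau>0$, $g>0$ and $K_0>0$. Moreover,*
$$\mathbb E[\boldsymbol\xi|B]=\mathbf 0,\qquad \mathbb E\boldsymbol\xi\boldsymbol\xi^{\sf T}=\mathbf I,\qquad \mathbb Eg=1,\quad \mathbb E[gW]=0,\quad\mathbb E[gW^2]=1,$$
$$\Sigma=s-\tfrac12\log(2\pi e)+\tfrac12\mathbb E\log g=S+\log(\sigma/\tau)+\tfrac12\mathbb E\log g.\tag{7}$$

*Proof.* By (1) and (3), $-\tau z$ is the residual in the linear regression of $h-\bar h$ on $u$, and its variance is $\tau^2$. It is positive because $h$ has a density and $x$ is discrete. This proves the claims on $\boldsymbol\xi$.

By (4), $D_0-D=L\Delta\tau^2/(\sigma^2\chi\chi_0)$. Hence
$$g=\frac{\tau^2/\sigma^2}{\chi\chi_0(\lambda+D)(\lambda+D_0)},\tag{8}$$
which gives (7). Also $\mathbb Eg=(\chi-\chi_0)/(L\Delta)=1$.

Under the law weighted by $g$, the means of $\lambda+D$, of $\lambda+D_0$ and of their product are $\tau^2/\sigma^2$ times $1/\chi$, $1/\chi_0$ and $1/(\chi\chi_0)$. So $\lambda$ has weighted mean $a$ and weighted variance $\tau^2/\Delta$. In particular $\lambda$ is not constant, and Jensen's inequality gives $K_0>0$. ∎

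## III. The Beliefs in a Vector Survey

### A. Definition of Realization

The beliefs underlying VASP are those of MAP-VAMP, which is (2) with $(\hat x,\chi_0,D_0)$ in place of $(m,\chi,D)$. Its fixed points are the $\mathbf x\in\mathcal X^N$ with $x_i=\hat x(h_i(\mathbf x))$ for all $i$, where
$$\mathbf h(\mathbf x)=\mathbf b-(\mathbf J-A_0\mathbf I)\mathbf x .$$
The vector survey of [6] is a product over sites. It asserts that, across suitably weighted beliefs, the fields $h_i$ behave as independent samples from $\pi_{B_i}$. We ask only for the corresponding law of large numbers.

Let $\mathcal F$ be the class of $\phi:\mathbb R^2\to\mathbb R$ with $|\phi(\mathbf r)-\phi(\mathbf r')|\le(1+\|\mathbf r\|+\|\mathbf r'\|)\|\mathbf r-\mathbf r'\|$. For a probability measure $\nu$ on $\mathcal X^N$, set
$$\mathrm{err}(\nu)=\sup_{\phi_1,\dots,\phi_N\in\mathcal F}\mathbb E_{\mathbf x\sim\nu}\Big|\frac1N\sum_i\Big[\phi_i\big(x_i,h_i(\mathbf x)-B_i\big)-\mathbb E_{\pi_{B_i}}\phi_i\big(\hat x(h),h-B_i\big)\Big]\Big|.$$
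We say that $\nu$ *realizes the survey* if $\mathrm{err}(\nu)\to0$. Its barycenter is then within $o(\sqrt N)$ of the VASP estimate $\mathbf m$. The weights may depend arbitrarily on the instance, and the support need not consist of exact fixed points.

### B. An Upper Bound on the Number of Beliefs

**Proposition 1.** *Suppose Assumption 1 holds. Fix $\delta>0$ and a deterministic sequence $\varepsilon_N\to0$. W.h.p., every $\nu$ with $\mathrm{err}(\nu)\le\varepsilon_N$ satisfies*
$$\mathrm{Ent}(\nu)\le N(\Sigma_{\rm 1RSB}-K_0+\delta).$$
*In particular, if $\Sigma_{\rm 1RSB}<K_0$, then w.h.p. no such $\nu$ exists.*

The last case includes the equilibrium value of $L$, which is defined by $\Sigma_{\rm 1RSB}=0$.

*Proof.* There are three steps.

(S1) *Decoupling.* Apply (6) at each site to $(x_i,h_i(\mathbf x))$. Since $\mathbf h(\mathbf x)-\bar{\mathbf h}=\mathbf d-(\mathbf J-A_0\mathbf I)(\mathbf x-\mathbf m)$, we get
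$$\mathbf z=W(\mathbf J)\mathbf u-\mathbf d/\tau.\tag{9}$$

Call $(\mathbf J^\sharp,\mathbf B^\sharp)$ a *decoupled pair* if:

- $\mathbf B^\sharp$ is a permutation of the deterministic vector whose $j$th entry is the average of the quantile function of $B$ over $[(j-1)/N,j/N]$;
- $\mathbf J^\sharp=\mathbf V^\sharp\boldsymbol\Lambda\mathbf V^{\sharp\sf T}$, with $\mathbf V^\sharp$ Haar and independent of $(\boldsymbol\Lambda,\mathbf B^\sharp)$.

Define $\mathrm{err}^\sharp$ like $\mathrm{err}$, now comparing $(u_i,(W(\mathbf J^\sharp)\mathbf u)_i)$ with the law of $\boldsymbol\xi$ given $B_i^\sharp$, and computing $\mathbf u$ from $\mathbf B^\sharp$. Appendix A proves the following.

**Lemma 2.** *Given $\varepsilon_N\to0$, there are $\varepsilon'_N\to0$ and a decoupled pair, on an enlarged probability space, such that w.h.p., for all $\nu$,*
$$\mathrm{err}(\nu)\le\varepsilon_N\implies\mathrm{err}^\sharp(\nu)\le\varepsilon_N'.$$
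*If $\mathbf d=\mathbf0$ w.h.p., the same holds with $\mathrm{err}$ and $\mathrm{err}^\sharp$ exchanged.*

We work with the decoupled pair, drop the sharps, and write $\mathbf W=W(\mathbf J)$. By conditioning and passing to subsequences, we may treat $\mathbf B$ and the spectrum as deterministic.

(S2) *The typical set.* Let
$$\mathrm{gap}(x,h)=\min\{1,\ f(h)-hx+\tfrac12A_0x^2-\log q(x)\}.$$
Given $(\mathbf x,\mathbf z)\in\mathcal X^N\times\mathbb R^N$, recover $\mathbf u$ and $\mathbf h$ from (6). Let $\mathcal T_\eta$ be the set on which
$$\Big\|\frac1N\sum_i\boldsymbol\xi_i\boldsymbol\xi_i^{\sf T}-\mathbf I\Big\|\le\eta,\qquad -\frac1N\sum_i\log[\tau\pi_{B_i}(h_i)]\le s+\eta,\qquad\frac1N\sum_i\mathrm{gap}(x_i,h_i)\le\eta .$$
All the summands extend to functions of $\boldsymbol\xi_i$ in a fixed multiple of $\mathcal F$. In particular, moving $\mathbf z$ by $O(\eta\sqrt N)$ maps $\mathcal T_\eta$ into $\mathcal T_{O(\eta)}$.

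Let $\pi^\eta$ be the product measure whose site density in $(x,z)$ is $\tau\pi_{B_i}(h)e^{-\mathrm{gap}(x,h)/\sqrt\eta}$. Where $x\ne\hat x(h)$, the untruncated gap is piecewise linear in $h$ with nonzero slopes. So each factor is the survey law plus a measure of mass $O(\sqrt\eta)$, with Gaussian tails, uniformly in $B_i$. Writing $\mathrm{Vol}$ for counting measure times Lebesgue measure, we have
$$\mathrm{Vol}(\mathcal A)\le e^{N(s+\eta+\sqrt\eta)}\pi^\eta(\mathcal A)\qquad\text{for }\mathcal A\subset\mathcal T_\eta.\tag{10}$$

(S3) *The first moment.* By (8), $1/g$ is a quadratic $c_0'+c_1'W+c_2'W^2$. Multiplying by $g$ and using Lemma 1 gives $c_0'+c_2'=1$. Apply Lemma 3(ii) of Appendix B with $k=1$, $\boldsymbol\Gamma=\mathbf I$ and $\Pi=1/g$, and sum over $\mathbf x$. By (10) and (7),
$$\mathbb E\,\#\{\mathbf x:(\mathbf x,\mathbf W\mathbf u)\in\mathcal T_\eta\}\lesssim e^{N\Sigma}.$$
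For a small fixed $\eta$, this set therefore has at most $e^{N(\Sigma+\delta/2)}$ elements w.h.p. Any $\nu$ with $\mathrm{err}^\sharp(\nu)\le\varepsilon_N'$ gives it mass $1-o(1)$. Hence $\mathrm{Ent}(\nu)\le N(\Sigma+\delta/2)+o(N)$. ∎

## IV. Results for the Gaussian MIMO Model

Let $\mathbf H$ have i.i.d. $\mathsf N(0,1/N)$ entries, and let $\mathbf x_0$ have i.i.d. entries with finite second moment. Put $\theta=\chi/(v_{\sf F}+\chi)$ and $\theta_0=\chi_0/(v_{\sf F}+\chi_0)$. The Marchenko–Pastur equation is $R(\chi)=\alpha/(v_{\sf F}+\chi)$, so
$$A=\frac\alpha{v_{\sf F}+\chi},\qquad A_0=\frac\alpha{v_{\sf F}+\chi_0},\qquad K=-\alpha[\log(1-\theta)+\theta],\tag{11}$$
and likewise for $K_0$. Conversely, these values of $A,A_0$ solve (4) whenever $D,D_0>0$.

We use the following case of the SE theorem [2, Theorems 1 and 4]. Suppose $D>0$, and (3)–(4) hold for $B=Ax_0+\sqrt FG$. Put $U=1/[\chi(\lambda+D)]$ and $\mathsf{mse}=\mathbb E(m(B)-x_0)^2$, and suppose
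$$F=\mathrm{Var}(U)\,(\mathsf{mse}/\chi^2-F)+(v_{\sf T}/v_{\sf F})\,\mathbb E[\lambda U^2].$$
Start the frozen iteration (2) from $A\mathbf x_0$ plus independent $\mathsf N(0,F)$ noise. Then the empirical law of each $\mathbf B^t$ converges in Wasserstein-2 to the law of $B$. (The empirical coefficients used in [2] converge to the frozen ones.)

Here $\mathbb EU^2=1/(1-\alpha\theta^2)$ and $\mathbb E[\lambda U^2]=1/\chi-D\,\mathbb EU^2$. The equation for $F$ thus becomes
$$B=A\Big(x_0+\sqrt{(v_{\sf T}+\mathsf{mse})/\alpha}\;G\Big).\tag{12}$$
An *SE fixed point* is a solution of (3), (4) and (12).

### A. Surveys Without Beliefs

**Proposition 2.** *Let $\mathbf H$ be i.i.d. Gaussian.*

*(a) For any finite alphabet, a solution of (3)–(4) with $\sigma>0$ has $\Sigma<0$ if $L\Delta\le\chi_0$, that is, if $L\hat v_{\sf x,1}\le\hat v_{\sf x,0}$.*

*(b) For the uniform BPSK postulated prior, this condition holds if $L\sigma\le\frac12$. In particular, it holds if $\Delta\le v_{\sf F}^2/(4\alpha L^2)$.*

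*(c) Let both priors be uniform BPSK, let $v_{\sf T}=v_{\sf F}=v$, and fix $\alpha,L$. There is $c>0$ such that, for all small $v$, some SE fixed point has $0<L\sigma\le\frac12$ and $\mathsf{mse}\le e^{-c/v}$.*

By Proposition 1, a run that reaches any of these fixed points in the sense of Assumption 1 outputs a survey that cannot be realized.

*Proof.* (a) The Gaussian maximum entropy bound and (1) give
$$2S\le\log(1+L\sigma^2\chi)\le L\sigma^2\chi=\alpha\theta\theta_0\,L\Delta/\chi_0\le\alpha\theta\theta_0 .$$
By (11), $K+K_0>\alpha(\theta^2+\theta_0^2)/2\ge\alpha\theta\theta_0$.

(b) Given $x=\pm1$, the variable $|h|$ is $\mathsf N(\pm B+L\sigma^2,\sigma^2)$ conditioned to be positive. Its density at zero is $\psi(L\sigma\pm B/\sigma)/\sigma$, where $\psi=\Phi'/\Phi$. This density also equals $2\pi_B(0)/(1\pm m(B))$. Since $\chi_0(B)=2\pi_B(0)$, adding the two identities gives
$$\frac{\sigma\chi_0(B)}{\Delta(B)}=\frac{\psi(L\sigma+B/\sigma)+\psi(L\sigma-B/\sigma)}2\ge\psi(L\sigma),\tag{13}$$
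because $\psi$ is convex [23]. It is also decreasing, and $\psi(\frac12)=0.509\ldots$. Hence $L\sigma\le\frac12$ implies $L\Delta\le\chi_0$. Finally, $\sigma^2\le\alpha\Delta/v_{\sf F}^2$ by (11).

(c) Given $(\chi,\chi_0,\mathsf{mse},\sigma)\in[0,v]^3\times(0,1]$, define $B$ by (11)–(12). Compute new values $\chi',\chi_0',\Delta',\mathsf{mse}'$ from $\pi_B$, and set
$$\sigma'=\frac{\alpha\,\Delta'/\sigma}{(v+\chi)(v+\chi_0)}.$$
The function $m$ is odd, and $(\operatorname{artanh}m)'=\chi(B)/\Delta(B)\ge L$. So $|m(B)-\operatorname{sign}B|\le2e^{-2L|B|}$, and $\mathsf{mse}'$ is exponentially small in $1/v$.

Stein's lemma gives $\chi_0'\le\chi'\le\sqrt{\mathsf{mse}'/F}$, where $F\ge\alpha/(4v)$. By (13), $\Delta'/\sigma\le\chi'/\psi(L)$. All four new coordinates are therefore exponentially small, so the map preserves the box.

The map extends continuously to $\sigma=0$. Indeed, substitute $B=\sigma r$ and use $\Delta(\sigma r)\le8\Phi(L-|r|)$. Then $\Delta'/\sigma$ tends to the density of $B$ at zero times $\int4\Phi(r)\Phi(-r)\,dr$, which is positive. Brouwer's theorem gives a fixed point, and it must have $\sigma>0$. There, $\sigma'=\sigma$ means $L\sigma^2=A_0-A$. Also $D,D_0>0$, since $\chi$ is exponentially small. ∎

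### B. Surveys With Exponentially Many Beliefs

**Proposition 3.** *Let $\mathbf H$ be i.i.d. Gaussian and let $q$ be uniform BPSK. There are an absolute constant $c_0>0$ and a constant $\alpha_0>0$, depending only on $\mathbb Ex_0^2$ and $v_{\sf T}$, with the following property. If*
$$\alpha\le\alpha_0,\qquad e^{-c_0/\alpha}\le v_{\sf F}/L\le\alpha^2,$$
*then some SE fixed point has $\sigma>0$ and $\Sigma>0$. W.h.p., iteration (2) with its scalars frozen there converges from every start to one vector $\mathbf B$. There are $\varepsilon_N\to0$ and $\delta_0>0$ such that, w.h.p., some $\nu$ satisfies*
$$\mathrm{err}(\nu)\le\varepsilon_N,\qquad|\mathrm{Ent}(\nu)/N-\Sigma|\le\varepsilon_N,$$
*and each point of its support minimizes $\mathcal E$ on the Hamming ball of radius $\delta_0N$ around it. Proposition 1 applies to $\mathbf B$, so this entropy is the largest possible.*

*Proof.* Multiply $B,h,\sigma,\mathbf J,\mathbf b$ and the four precisions by $L$, and divide $\chi,\chi_0$ by $L$. This reduces the problem to $L=1$ with postulated variance $v=v_{\sf F}/L$. We may take $f(h)=|h|$. Below, $O(\alpha^j)$ is uniform over the stated range of $v$, and *negligible* means $O(\alpha^{10})$.

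(S1) *The fixed point.* Consider the map defined by (3), (11) and (12) on
$$(\chi,\chi_0,\mathsf{mse})\in[\tfrac12,2]\times[0,v]\times[0,2+2\mathbb Ex_0^2].$$
On this box, $\mathbb EB^2=O(\alpha)$ and $\sigma^2\ge\alpha/(3v)\ge1/(3\sqrt v)\ge1/(3\alpha)$. Since $Z(B)\ge e^{\sigma^2/2}$,
$$\chi_0(B)\le e^{-\sigma^2/2}\le v.$$
Thus $0\le m'\le1+v$ and $\Delta=1-O(\alpha)$. The map preserves the box, so it has a fixed point. There $\chi$ and $D$ are $1+O(\alpha)$, and $D_0>0$.

W.h.p. the spectrum lies in $[0,2/v]$. The map $B\mapsto m(B)/\chi-B$ is 1-Lipschitz. On this interval, $U$ is bounded away from $0$ and is at most $1/(1-\alpha)$. Hence (2) is a contraction with a rate independent of $N$. Its fixed point $\mathbf B$ has $\mathbf d=\mathbf 0$. Approaching it from the initialization described before (12) verifies Assumption 1.

By Lemma 2, it suffices in (S2)–(S4) to work with a decoupled pair.

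(S2) *Scalar estimates.* Draw $x=\pm1$ with probability proportional to $e^{xB}$, and put $h=B+\sigma^2x+\sigma G$. The survey is this law conditioned on $xh>0$. That event fails with probability at most $e^{-\sigma^2/2}$, uniformly in $B$. Moreover,
$$z=\frac{\sigma^2\chi_0u/\sqrt\Delta-\sigma G}{\tau},$$
and $1-\tau/\sigma$ is negligible. So $\boldsymbol\xi$ is sub-Gaussian given $B$, with an absolute constant. Its conditional covariance is
$$\mathbf C_B=\mathbf I+\mathrm{diag}(d_B,0)+\text{negligible},\qquad d_B=\frac{1-m(B)^2}{\Delta}-1,\qquad \mathbb Ed_B^2=O(\alpha).\tag{14}$$

Let $s_x$ be the entropy of $x$ given $B$. Then
$$\log2-O(\alpha)\le s_x\le\mathbb E[\log2\cosh B-Bm(B)].$$
By (1) and (5), $S=\mathbb E[\log Z-Bm]-\sigma^2(1+\chi_0)/2$. The representation above gives $\log Z=\log2\cosh B+\sigma^2/2$ up to a negligible error. With (7), (8) and (11), we obtain
$$2s_x+\mathbb E\log g\le2\Sigma+\text{negligible},\qquad-\mathbb E\log g\le2\alpha\log(3/v)+\text{negligible}\le3c_0.\tag{15}$$
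In particular, $\Sigma>0$ when $c_0$ is small.

On $[0,2/v]$ we have $g\le1/[\Delta(\lambda+D)]$. So $g\le1+O(\alpha)$, $\lambda g\le2$ and $0\le a=\mathbb E[\lambda g]\le2$. Since $\tau^2\ge\alpha/(4v)$, both $\alpha|W|g$ and $\alpha W^2g$ are bounded by an absolute constant $C$.

For $|\omega|\le\gamma$ and $|\kappa_1|,|\kappa_2|\le2$, put $n^2=\kappa_1^2+\kappa_2^2$ and
$$r=\omega+\gamma\alpha(\kappa_1W+\kappa_2W^2),\qquad \mathcal J=\omega^2+\gamma\alpha n^2+\tfrac12\mathbb E\log(1-r^2g^2).$$
Then $|(r-\omega)g|\le C\gamma n$, and Lemma 1 gives $\mathbb E|(r-\omega)g|\le2\gamma\alpha n$. Consequently
$$|rg|\le C\gamma,\qquad\mathbb E[r^2g^2]\le(1+O(\alpha))\omega^2+C\gamma^2\alpha n^2.$$
Fix an absolute $\gamma$ so small that, for small $\alpha$, we have $|rg|\le\frac12$ and
$$\mathcal J\ge0.495\,\omega^2+\tfrac12\gamma\alpha n^2,\qquad-\tfrac12\log(1-\omega^2)\le0.505\,\omega^2.\tag{16}$$
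Set $c_0=\gamma^2/200$.

(S3) *Two moments.* Let $\mathcal S$ consist of the $\mathbf x$ such that $(\mathbf x,\mathbf W\mathbf u)\in\mathcal T_\eta$ and the product survey gives $\mathbf x$ probability at least $e^{-N(s_x+\eta)}$.

By the law of large numbers, a sample $(\mathbf x,\mathbf z)$ from the product survey w.h.p. meets the latter condition, lies in $\mathcal T_{\eta/C}$, and has density at most $e^{-N(s-\eta)}$. These samples fill volume at least $\frac12e^{N(s-\eta)}$. Lemma 3(iii) and (7) give
$$\mathbb E|\mathcal S|\gtrsim e^{N\Sigma}.$$

For a pair in $\mathcal S^2$, the overlap $N^{-1}\sum_i\boldsymbol\xi_i\boldsymbol\xi_i'^{\sf T}$ is symmetric because $\mathbf W$ is. Cover its range by finitely many balls of radius $\eta$. Consider a ball with center
$$\mathbf Q=\begin{pmatrix}\omega&\kappa_1\\\kappa_1&\kappa_2\end{pmatrix}.$$
We claim that the expected number of pairs in it is
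$$\lesssim e^{N(2\Sigma-c\|\mathbf Q\|^2)},\qquad c=c(\alpha)>0.\tag{17}$$

Under two independent product surveys, given $\mathbf u'$, the terms $u_iu_i'$ are centered and have range at most $8$. By Hoeffding's inequality, there are $\lesssim e^{N(2s_x-\omega^2/32)}$ candidate pairs $(\mathbf x,\mathbf x')$. If $|\omega|>\gamma$, this and (15) prove (17).

For $|\omega|\le\gamma$, apply Lemma 3 with $\mathbf P=[\mathbf u,\mathbf u']$ and
$$\boldsymbol\Pi=\begin{pmatrix}1/g&-r\\-r&1/g\end{pmatrix}.$$
Here $I_\Pi=\mathcal J-\mathbb E\log g$, $\det\boldsymbol\Gamma_{11}=1-\omega^2$ and $\det\boldsymbol\Gamma=\det(\mathbf I-\mathbf Q^2)$. By part (i), (15) and (16), the exponent is at most
$$2s_x-\frac{\omega^2}{32}+\mathbb E\log g-\mathcal J-\tfrac12\log(1-\omega^2)\le2\Sigma-\tfrac14\gamma\alpha\|\mathbf Q\|^2+\text{negligible}.$$
This proves (17) when $\|\mathbf Q\|\ge\alpha^2$.

When $\|\mathbf Q\|<\alpha^2$, part (ii) and (10) bound the exponent by
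$$2\Sigma-\mathcal J-\tfrac12\log\det(\mathbf I-\mathbf Q^2)+\frac1N\log\,(\pi^{C\eta}\otimes\pi^{C\eta})(\text{overlap within }C\eta\text{ of }\mathbf Q).\tag{18}$$
Apply Chernoff's bound to $\sum_i\boldsymbol\xi_i^{\sf T}\mathbf Q\boldsymbol\xi_i'$. As $\eta\to0$, its moment generating factors converge uniformly to those under the survey law. These satisfy
$$\log\mathbb E\big[e^{\boldsymbol\xi^{\sf T}\mathbf Q\boldsymbol\xi'}\,\big|\,B\big]\le\tfrac12\mathrm{Tr}(\mathbf Q\mathbf C_B\mathbf Q\mathbf C_B)+C\|\mathbf Q\|^3 .$$
By (14) and $\mathbb E\mathbf C_B=\mathbf I$, the last term of (18) is at most
$$-\tfrac12\|\mathbf Q\|^2+O(\alpha)\omega^2+O(\alpha^2)\|\mathbf Q\|^2.$$
The determinant term is at most $\frac12\|\mathbf Q\|^2+\|\mathbf Q\|^4$. The leading terms cancel, and (16) absorbs the rest. This completes (17), so $\mathbb E|\mathcal S|^2\lesssim e^{2N\Sigma}$.

Now fix a bounded Lipschitz $\phi$ and $\vartheta>0$, and put $\bar\phi_i=\phi-\mathbb E[\phi(\boldsymbol\xi)|B_i]$. Call a pair *bad* if $|\sum_i\bar\phi_i(\boldsymbol\xi_i)\bar\phi_i(\boldsymbol\xi_i')|>\vartheta N$. Restrict the event in (18) to bad pairs, with threshold $\vartheta-C\eta$. Chernoff's bound for this bounded sum makes the last term at most $-c'\vartheta^2$. Use this for small $\|\mathbf Q\|$, and (17) otherwise. The expected number of bad pairs is then $\lesssim e^{N(2\Sigma-c_1)}$, with $c_1>0$ independent of $\eta$.

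(S4) *Realization.* Fix $\varepsilon>0$. We first show that finitely many tests suffice. Let $\mathsf p$ be the projection onto a disc of large radius. For $\phi\in\mathcal F$,
$$|\phi(\boldsymbol\xi)-\phi(\mathsf p\boldsymbol\xi)|\le2(\|\boldsymbol\xi\|^2-\|\mathsf p\boldsymbol\xi\|^2).$$
The functions $\phi\circ\mathsf p$ with $\phi(\mathbf 0)=0$ have a finite uniform net. Take as tests this net together with $\|\mathsf p\boldsymbol\xi\|^2$.

Suppose at most a fraction $\vartheta$ of the pairs in $\mathcal S^2$ is bad for some test, and let $\nu$ be uniform on $\mathcal S$. For each test and each set $I$ of sites,
$$\mathbb E_\nu\Big(\sum_{i\in I}\bar\phi_i\Big)^2\le N\big\|\mathbb E_\nu\bar{\boldsymbol\phi}\bar{\boldsymbol\phi}^{\sf T}\big\|=N\Big[\mathbb E_{\nu\otimes\nu}\big(\bar{\boldsymbol\phi}^{\sf T}\bar{\boldsymbol\phi}'\big)^2\Big]^{1/2}\le CN^2\sqrt\vartheta .$$
Given $\phi_1,\dots,\phi_N\in\mathcal F$, group the sites by their nearest element of the net. The first condition of $\mathcal T_\eta$ and the test $\|\mathsf p\boldsymbol\xi\|^2$ control the truncation error. So $\mathrm{err}^\sharp(\nu)\le\varepsilon$ for a large disc, a fine net, and small $\vartheta,\eta$.

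Take any $\delta<c_1/8$, and then $\eta$ small. By the Paley–Zygmund and Markov inequalities, with probability at least $e^{-\delta N}$, we have $|\mathcal S|\ge e^{N(\Sigma-\delta)}$ and a bad fraction at most $\vartheta$.

We may take $\mathbf V\in SO(N)$, since changing the sign of a column leaves $\mathbf J$ unchanged. Concentration on $SO(N)$ [24, Ch. 5] implies that w.h.p. $\mathbf V$ is within Frobenius distance $C\sqrt\delta$ of any given set of measure at least $e^{-\delta N}$. Use the measure $\nu$ belonging to a nearby good matrix. Since $\mathbf W$ changes by $O(\sqrt\delta)$ in operator norm,
$$\mathrm{err}^\sharp(\nu)\le\varepsilon+O(\sqrt\delta),\qquad\mathrm{Ent}(\nu)\ge N(\Sigma-\delta).$$
Let $\varepsilon,\delta\to0$ slowly. These rates depend only on the law of the decoupled model, so Lemma 2 transfers $\nu$ to the original instance.

(S5) *Local minima.* Realization makes the mean truncated gap tend to zero. Together with (a2), it also makes $h_i(\mathbf x)^2$ uniformly integrable over $i$ and $\nu$. After conditioning $\nu$ on an event of mass $1-o(1)$, we may thus assume that $\sum_i(x_ih_i(\mathbf x))_-^2=o(N)$ on its support.

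Put $\kappa=\alpha/v-A_0>0$. A chi-square tail bound and a union bound give $\delta_0>0$ such that, w.h.p.,
$$\mathbf x_I^{\sf T}\mathbf J\mathbf x_I\ge(\alpha/v-\kappa/2)|I|$$
for all sign vectors $\mathbf x$ and all $|I|\le2\delta_0N$. Here $\mathbf x_I$ is $\mathbf x$ with its entries outside $I$ set to zero. Flipping such a set changes the cost by
$$2\sum_{i\in I}x_ih_i(\mathbf x)+2\mathbf x_I^{\sf T}(\mathbf J-A_0\mathbf I)\mathbf x_I\ge\kappa|I|-o\big(\sqrt{N|I|}\big).$$

A minimizer in the ball of radius $2\delta_0N$ around $\mathbf x$ is therefore at distance $o(N)$ from $\mathbf x$. It also minimizes the cost on its own ball of radius $\delta_0N$. Replace each $\mathbf x$ by such a minimizer. This map is at most $e^{o(N)}$-to-one, so it changes the entropy by $o(N)$ and the error by $o(1)$. Proposition 1 supplies the matching upper bound. ∎

## V. Conclusion

We asked whether the surveys of VASP are weighted sums of actual beliefs. Under Assumption 1, such beliefs are exponentially fewer than the 1RSB complexity predicts, by a factor of at least $e^{NK_0-o(N)}$. For Gaussian matrices and BPSK, this factor is exact at the overloaded fixed points of Proposition 3. At the low-noise fixed points of Proposition 2, the beliefs do not exist.

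We close with three observations.

(a) Accuracy does not validate the cluster picture. The fixed point of Proposition 2(c) has exponentially small error, yet its survey cannot be realized.

(b) The count concerns configurations whose fields follow the survey. The MAP cost may have many other local minima.

(c) We have not determined when $\Sigma>0$ suffices for realization outside the range of Proposition 3. Coordinatewise variances, non-Gaussian likelihoods and the Kronecker-correlated matrices simulated in [6] are also not covered.

## Appendix A: Decoupling the Matrix From the Survey

*Proof of Lemma 2.* Choose $k_N\to\infty$ with $k_N\sqrt{\varepsilon_N}\to0$. By (a2) and a diagonal argument, there is $t_N\le k_N/4$ with $\|\mathbf B-\mathbf B^{t_N}\|=o(\sqrt N)$ in probability. We have
$$(\mathbf J+D\mathbf I)^{-1}(\mathbf b+\boldsymbol\rho)=\mathbf x_0+\mathbf V(\boldsymbol\Lambda+D\mathbf I)^{-1}\big[\mathbf V^{\sf T}(\boldsymbol\rho-D\mathbf x_0)+\bar{\mathbf H}^{\sf T}\mathbf w/v_{\sf F}\big].$$
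Each iteration thus uses one product with $\mathbf V^{\sf T}$ and one with $\mathbf V$.

Condition on $(\bar{\mathbf H},\mathbf x_0,\mathbf w,\mathbf B^0)$ and on these products up to time $t_N$. Then $\mathbf V$ is uniform subject to $\mathbf V\mathbf F'=\mathbf F$, for known orthonormal frames with $k\le2t_N$ columns (the Haar conditioning argument of [2]). Draw an independent uniform $k$-frame $\tilde{\mathbf F}$. Let $\mathbf O$ be a product of at most $k$ reflections with $\mathbf O\mathbf F=\tilde{\mathbf F}$.

Then $\mathbf V^\sharp=\mathbf O\mathbf V$ is conditionally Haar, and $\mathrm{rank}(\mathbf J-\mathbf J^\sharp)\le2k\le k_N$. Let $\mathbf B^\sharp$ be the quantile vector, ordered like $\mathbf B^{t_N}$. By (a2), $\|\mathbf B-\mathbf B^\sharp\|=o(\sqrt N)$.

Three observations now compare the two errors.

First, (6) and its inverse have bounded coefficients as affine maps of $(x,h-B)$, so whitening changes an error by a constant factor. By Cauchy–Schwarz, changing the tested array by $o(N)$ in mean squared norm changes a small error by $o(1)$. Differentiation under the integral shows that $m(B)$ and $\mathbb E[\phi(\boldsymbol\xi)|B]$ are Lipschitz in $B$, uniformly over $\phi\in\mathcal F$. So $\mathbf B$ and $\mathbf B^\sharp$ may be exchanged.

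Second, $\mathrm{err}(\nu)\le\varepsilon_N$ forces $\|\mathbf d\|=o(\sqrt N)$. Linear tests with signs give $\sum_i(|\mathbb E_\nu u_i|+|\mathbb E_\nu z_i|)=o(N)$. For any $T>0$,
$$(\mathbb E_\nu z_i)^2\le2T|\mathbb E_\nu z_i|+4\,\mathbb E_\nu(|z_i|-T)_+^2 .$$
The last term is controlled by a test in $\mathcal F$, and its site average is small for large $T$. Hence $\|\mathbb E_\nu\mathbf u\|+\|\mathbb E_\nu\mathbf z\|=o(\sqrt N)$. Taking expectations in (9) proves the claim.

Third, suppose either error is at most $\varepsilon_N$. Let $\mathbf u,\mathbf u'$ be independent samples with the corresponding centering. Their entries are bounded, and given $\mathbf u'$ the sum $\mathbf u^{\sf T}\mathbf u'$ is a linear test. Thus
$$\|\mathbb E_\nu\mathbf u\mathbf u^{\sf T}\|^2=\mathbb E(\mathbf u^{\sf T}\mathbf u')^2\le CN^2\varepsilon_N,\qquad \mathbb E_\nu\|(\mathbf J-\mathbf J^\sharp)\mathbf u\|^2\le Ck_NN\sqrt{\varepsilon_N}=o(N).$$
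So $\mathbf J$ and $\mathbf J^\sharp$ may be exchanged as well. All these estimates are uniform in $\nu$. ∎

## Appendix B: A Lemma on Haar Matrices

Let $\mathbf W=W(\mathbf J)$, where $\mathbf J$ has Haar eigenvectors and a deterministic spectrum as in (a1). Fix $k\in\{1,2\}$, a matrix $\mathbf P\in\mathbb R^{N\times k}$, and a symmetric $2k\times2k$ matrix $\boldsymbol\Gamma$ with $k\times k$ blocks $\boldsymbol\Gamma_{ij}$, where $\boldsymbol\Gamma_{11}\succ0$.

Let $\mathcal G$ be the set of $\mathbf Y\in\mathbb R^{N\times k}$ for which $[\mathbf P,\mathbf Y]^{\sf T}[\mathbf P,\mathbf Y]/N$ is within $O(\eta)$ of $\boldsymbol\Gamma$. For $\mathcal A\subset\mathcal G$, let $\mathcal A^+$ be its neighborhood of radius $C\eta\sqrt N$, with $C$ large.

Let $\boldsymbol\Pi(\lambda)=\boldsymbol\Pi_0+\boldsymbol\Pi_1W(\lambda)+\boldsymbol\Pi_2W(\lambda)^2$ be a symmetric $k\times k$ matrix, positive definite on the spectral interval. Put
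$$c_\Pi=\mathrm{Tr}(\boldsymbol\Pi_0\boldsymbol\Gamma_{11}+\boldsymbol\Pi_1\boldsymbol\Gamma_{12}+\boldsymbol\Pi_2\boldsymbol\Gamma_{22}),\qquad I_\Pi=\tfrac12\big[k-c_\Pi+\mathbb E\log\det\boldsymbol\Pi(\lambda)\big].$$

**Lemma 3.** *The following hold uniformly in $\mathbf P$ and $\mathcal A$, and locally uniformly in $\boldsymbol\Gamma$ and $\boldsymbol\Pi$.*

*(i) $\mathbb P(\mathbf W\mathbf P\in\mathcal G)\lesssim(\det\boldsymbol\Gamma_{11})^{-N/2}e^{-NI_\Pi}$.*

*(ii) If $\boldsymbol\Gamma\succ0$, then $\mathbb P(\mathbf W\mathbf P\in\mathcal A)\lesssim\mathrm{Vol}(\mathcal A^+)\,[(2\pi e)^k\det\boldsymbol\Gamma]^{-N/2}e^{-NI_\Pi}$.*

*(iii) If $k=1$ and $\boldsymbol\Gamma=\mathbf I$, then $\mathbb P(\mathbf W\mathbf P\in\mathcal A^+)\gtrsim\mathrm{Vol}(\mathcal A)\,(2\pi e)^{-N/2}e^{(N/2)\mathbb E\log g}$.*

*Proof.* We may assume that $\mathcal G$ is nonempty.

(i) Let $\mathbf X=\mathbf V^{\sf T}\mathbf P$ have rows $\mathbf X_j^{\sf T}$. The event implies
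$$\sum_j\mathbf X_j^{\sf T}\boldsymbol\Pi(\lambda_j)\mathbf X_j\le N(c_\Pi+O(\eta)).$$
Generate $\mathbf X$ by normalizing a matrix $\mathbf G$ with i.i.d. $\mathsf N(\mathbf 0,\mathbf P^{\sf T}\mathbf P/N)$ rows. The Gram matrix of $\mathbf G$ is independent of $\mathbf X$, and w.h.p. it is within $\eta N$ of $\mathbf P^{\sf T}\mathbf P$.

On that event, $\mathbf G$ obeys the same inequality, and its density is $\lesssim[(2\pi e)^k\det\boldsymbol\Gamma_{11}]^{-N/2}$. A Gaussian integral bounds the volume of the ellipsoid by
$$e^{N(c_\Pi+O(\eta))/2}\prod_j(2\pi)^{k/2}\det\boldsymbol\Pi(\lambda_j)^{-1/2}.$$
Multiplying the two bounds gives (i).

(ii) The law of $\mathbf W\mathbf P$ is invariant under rotations fixing $\mathbf P$. Hence $\mathbf W\mathbf P=\mathbf P\mathbf T_1+\mathbf O\mathbf T_2$. Here $\mathbf T_1,\mathbf T_2$ are functions of the Gram matrix of $[\mathbf P,\mathbf W\mathbf P]$, and $\mathbf O$ is an independent uniform orthonormal frame orthogonal to $\mathbf P$.

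Generate $\mathbf O$ by projecting and normalizing a standard Gaussian matrix $\mathbf G$. Set
$$\mathbf Y=\mathbf P\boldsymbol\Gamma_{11}^{-1}\boldsymbol\Gamma_{12}+\mathbf G\,(\boldsymbol\Gamma_{22}-\boldsymbol\Gamma_{21}\boldsymbol\Gamma_{11}^{-1}\boldsymbol\Gamma_{12})^{1/2}.$$
The event that $\mathbf G^{\sf T}\mathbf G/N-\mathbf I$ and $\mathbf P^{\sf T}\mathbf G/N$ have norm at most $\eta$ is independent of $\mathbf W\mathbf P$, and it holds w.h.p. On it, $\mathbf W\mathbf P\in\mathcal A$ forces $\mathbf Y\in\mathcal A^+$, and the density of $\mathbf Y$ is $\lesssim[(2\pi e)^k\det\boldsymbol\Gamma/\det\boldsymbol\Gamma_{11}]^{-N/2}$. Since $\mathbf G$ is independent of the event $\mathbf W\mathbf P\in\mathcal G$, part (i) gives (ii).

(iii) In the same coupling, $\mathbf Y=\mathbf G$. The independent events $\mathbf G\in\mathcal A$ and $\mathbf W\mathbf P\in\mathcal G$, the latter with doubled tolerance, together force $\mathbf W\mathbf P\in\mathcal A^+$. The first has probability $\gtrsim\mathrm{Vol}(\mathcal A)(2\pi e)^{-N/2}$.

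For the second, write $\mathbf V^{\sf T}\mathbf P$ as a rescaled standard Gaussian vector, and change the variance of its $j$th coordinate to $g(\lambda_j)$. By Lemma 1, the event holds w.h.p. under the new law. Under that law, the likelihood ratio of the old law to the new one is w.h.p. $\exp[(N/2)\mathbb E\log g+o(N)]$. This proves (iii). ∎
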